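\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\tM}{\widetilde{M}}
\newcommand{\hP}{\widehat{P}}
\newcommand{\tc}{\widetilde{c}}
\newcommand{\tq}{\widetilde{q}}
\newcommand{\tr}{\widetilde{r}}
\newcommand{\br}{\overline{r}}
\newcommand{\be}{\overline{\epsilon}}
\newcommand{\Subopt}{\mathrm{Subopt}}

\title{\bf A Short Proof of the Suboptimality Bound for Pessimistic Model-based Policy Learning in Dynamic Treatment Regimes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The POLAR algorithm of Zhang, Zhang, Qi, Wu and Xu learns a dynamic treatment regime from offline data by running approximate natural policy gradient in a pessimistic model. Its main theorem bounds the suboptimality of the final policy. The existing proof bounds the average iterate by a mirror descent argument, and then reaches the final iterate by showing that the values are nearly monotone. We give a shorter proof that treats the final policy directly. Up to scaling and a controlled error, the logarithm of this policy is the sum of all earlier advantage functions. Integrating this relation once under the optimal policy and once under the final policy gives the result. The proof uses one telescoping identity and one second-order Taylor expansion. It requires no additional assumptions and yields a stronger bound: the term $T^{3/2}G_k^2$, where $T$ is the number of iterations and $G_k$ is the approximation error, disappears.
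\end{abstract}

\section{Introduction}

A dynamic treatment regime (DTR) chooses each of a sequence of treatments from the patient's history so far \citep{murphy}. When a DTR is learned from observational records, some histories and treatments are poorly represented, and a fitted model may overrate them. A common remedy is to subtract a measure of model uncertainty from the reward \citep{yu,jin}. POLAR \citep{polar} combines this penalty with an approximate natural policy gradient (NPG) method. Theorem~1 of \citet{polar} bounds the suboptimality of the last iterate, which is the policy that would be deployed.

The difficulty lies in reaching the last iterate, since regret bounds control only the average value of the iterates \citep{evendar}. For exact updates, the usual solution is to prove in addition that the values increase \citep{agarwal,xiao}. The recent analyses of \citet{baruaa} and \citet{nanda} also take this step. \citet{polar} adapt it to inexact updates through a three-point identity for the Kullback--Leibler (KL) divergence and two applications of Pinsker's inequality. Their proof, the only one of this theorem that we know, has six lemmas and two intermediate theorems. Each update may lower the value slightly, and these losses add up to a term $T^{3/2}G_k^2$ in the bound.

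Last-iterate bounds with errors are known in neighbouring settings. \citet{vieillard} use the fact that KL-regularized updates average past Q-functions, and analyze value iteration with a regularized evaluation step. \citet{jua,jub} study stochastic policy mirror descent in discounted problems, including critics with small bias. \citet{baruab} study a tabular finite-horizon NPG method that sweeps backward through the stages with fresh samples. The work closest in idea to ours is that of \citet{muller}. They show that the exact, continuous-time NPG flow solves an entropy-regularized problem at every time, so that its current policy can be compared directly with an optimal one.

We make such a direct comparison for the discrete, inexact updates of POLAR. Following \citet{agarwal}, we write each advantage function as a log-ratio of consecutive policies and let the logarithms telescope. Our observation is that the resulting estimate is two-sided and holds against every comparator. The final policy can therefore serve as a second comparator, and the values of the intermediate iterates cancel.

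This has two consequences. First, the proof becomes shorter. The monotonicity argument, the three-point identity and Pinsker's inequality are no longer needed, and the two lemmas that remain take a few lines each. Second, the bound improves, because the term $T^{3/2}G_k^2$ came only from the monotonicity argument. Both lemmas are standard, and our treatment of the model error condenses the argument of \citet{yu} and \citet{polar}. We prove all of these in full.

Section~\ref{sec:prelim} fixes notation, and Section~\ref{sec:method} recalls the algorithm. Section~\ref{sec:theory} states the results, which Section~\ref{sec:disc} discusses. The proofs are in the Supplement.

\section{Preliminaries}
\label{sec:prelim}

We follow the notation of \citet{polar}. There are $K$ stages. The initial history $H_1=S_1$ has a fixed law $\mu_1$. At stage $k$, a policy $\pi$ draws an action $A_k\sim\pi_k(\cdot\mid H_k)$ from a finite set $\A_k$. The next state is $S_{k+1}\sim P_k(\cdot\mid H_k,A_k)$, and the history becomes $H_{k+1}=(H_k,A_k,S_{k+1})$. All functions and kernels are measurable. We write $\E^\pi_P$ for expectation over this trajectory. Inside it, a function of the stage-$k$ history and action is evaluated at $(H_k,A_k)$. For a bounded function $g$ of the next history, let
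\[
(P_kg)(h,a)=\int g(h,a,s)\,P_k(ds\mid h,a).
\]

A DTR model $M=(P,r)$ consists of transition kernels $P_k$ and bounded expected rewards $r_k(h,a)$. Its value functions are given by $V^\pi_{K+1,M}=0$ and
\begin{equation}
\label{eq:bellman}
Q^\pi_{k,M}=r_k+P_kV^\pi_{k+1,M},\qquad
V^\pi_{k,M}(h)=\sum_{a\in\A_k}\pi_k(a\mid h)\,Q^\pi_{k,M}(h,a).
\end{equation}
Both are bounded in absolute value by $\sum_{j\ge k}\|r_j\|_\infty$. The value of $\pi$ is
\[
V^\pi_M=V^\pi_{P,r}=\E_{H_1\sim\mu_1}V^\pi_{1,M}(H_1)=\E^\pi_P\sum_{k=1}^K r_k .
\]
The observed reward at stage $k$ is a known bounded function $\br_k$ of $H_{k+1}$. The true model is $M^*=(P^*,r^*)$, where $r^*_k=P^*_k\br_k$.

\section{Method}
\label{sec:method}

We recall the two parts of POLAR \citep[Algorithm~1]{polar}, which we leave unchanged.

\subsection{The modified DTR}

The offline data are used to construct estimated kernels $\hP_k$ and bounded functions $\Gamma_k\ge0$ that quantify their error.

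\begin{assumption}[Uncertainty quantifier]
\label{as:uq}
For each $k$, the event
\[
\mathcal E_k=\Big\{\big\|\hP_k(\cdot\mid h,a)-P^*_k(\cdot\mid h,a)\big\|_1\le\Gamma_k(h,a)\ \text{ for all }(h,a)\Big\}
\]
has probability at least $1-\delta$.
\end{assumption}

Given multipliers $\tc_k\ge0$, the modified model is $\tM=(\hP,\tr)$, where
\[
\tr_k=\hP_k\br_k-\tc_k\Gamma_k .
\]
Its stage-$k$ Q-functions are bounded in absolute value by $\tq_k=\sum_{j\ge k}\|\tr_j\|_\infty$.

\subsection{The actor-critic framework}

The iterates are soft-max policies $\pi^{(t)}_k(a\mid h)\propto\exp f^{(t)}_k(h,a)$, whose scores $f^{(t)}_k$ lie in a parameterized class. The initial policy $\pi^{(0)}$ is uniform. Let $Q^{(t)}_k$ and $V^{(t)}_k$ be the value functions of $\pi^{(t)}$ in $\tM$. For $t=0,\dots,T-1$, the algorithm fits $f^{(t+1)}_k$ by least squares to the target $f^{(t)}_k+\eta_kQ^{(t)}_k$, where $\eta_k>0$ is a stepsize. It returns $\pi^{(T)}$.

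The approximation error is the residual $e^{(t)}_k=f^{(t+1)}_k-f^{(t)}_k-\eta_kQ^{(t)}_k$. By this definition,
\begin{equation}
\label{eq:update}
\pi^{(t+1)}_k(a\mid h)\ \propto\ \pi^{(t)}_k(a\mid h)\,
\exp\big\{\eta_kQ^{(t)}_k(h,a)+e^{(t)}_k(h,a)\big\}.
\end{equation}
We use no other property of the fit.

\section{Theory}
\label{sec:theory}

Let $\pi^\dagger$ be the optimal policy. Our arguments apply equally to any other comparator. As in \citet{polar}, we split the suboptimality $\Subopt(\pi;M^*)=V^{\pi^\dagger}_{M^*}-V^\pi_{M^*}$ of the output into three terms:
\begin{equation}
\label{eq:split}
\Subopt(\pi^{(T)};M^*)=
\underbrace{V^{\pi^\dagger}_{M^*}-V^{\pi^\dagger}_{\tM}}_{(a)}
+\underbrace{V^{\pi^\dagger}_{\tM}-V^{\pi^{(T)}}_{\tM}}_{(b)}
+\underbrace{V^{\pi^{(T)}}_{\tM}-V^{\pi^{(T)}}_{M^*}}_{(c)} .
\end{equation}
The model shift error is $(a)+(c)$, and the policy optimization error is $(b)$. Supplement~\ref{sup:proofs} proves the results of this section from two lemmas, which are proved in Supplement~\ref{sup:lemmas}.

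\subsection{Main theoretical results}

The residuals enter our bound through their average size
\[
\be_k=\frac1T\sum_{t=0}^{T-1}\|e^{(t)}_k\|_\infty ,
\]
which is controlled by the second assumption of \citet{polar}.

\begin{assumption}
\label{as:err}
For each $k$ there is a quantity $G_k$ such that $\|e^{(t)}_k\|_\infty=\mathcal O_P(G_k)$ for all $0\le t\le T-1$, as the sample size grows.
\end{assumption}

\begin{theorem}
\label{thm:main}
Let Assumption~\ref{as:uq} hold, and take $\tc_k=\sum_{j=k}^K\|\br_j\|_\infty$. Define
\[
\underline r_k=b_k\Gamma_k,\qquad b_k=2\tc_k+\sum_{j=k+1}^K\tc_j\|\Gamma_j\|_\infty .
\]
With probability at least $1-K\delta$,
\begin{equation}
\label{eq:explicit}
\Subopt(\pi^{(T)};M^*)\le V^{\pi^\dagger}_{P^*,\underline r}
+\sum_{k=1}^K\left(\frac{\log|\A_k|}{\eta_kT}+\frac{\eta_k\tq_k^{\,2}}{2}+\frac{4\be_k}{\eta_k}\right).
\end{equation}
If Assumption~\ref{as:err} also holds and $\eta_k=c_\eta/\sqrt T$, then on the same event
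\begin{equation}
\label{eq:rate}
\Subopt(\pi^{(T)};M^*)\le V^{\pi^\dagger}_{P^*,\underline r}
+\mathcal O\!\left(\frac K{\sqrt T}\right)+\sum_{k=1}^K\mathcal O_P\big(T^{1/2}G_k\big).
\end{equation}
\end{theorem}

Theorem~1 of \citet{polar} is \eqref{eq:rate} with the larger quantity $T^{1/2}G_k+T^{3/2}G_k^2$ in place of $T^{1/2}G_k$, and with the sum over stages written as a factor $K$. It therefore follows from Theorem~\ref{thm:main}. Their bound on the optimization error vanishes when $G_k=o(T^{-3/4})$, whereas $G_k=o(T^{-1/2})$ suffices here. For example, if each update uses a Q-function with uniform error $\gamma$, so that $G_k=\eta_k\gamma$, the cost per stage falls from order $\gamma+\sqrt T\gamma^2$ to $4\gamma$.

\begin{remark}
\label{rem:conv}
The order symbols have the same meaning as in \citet{polar}. The constant in $\mathcal O(K/\sqrt T)$ depends on $c_\eta$, $|\A_k|$ and $\tq_k$, and the first two summands in \eqref{eq:explicit} are exactly those in their proof. Assumption~\ref{as:err} is used only to write $\be_k=\mathcal O_P(G_k)$. This is immediate for fixed $T$. When $T$ grows, the assumption is read as uniform in $t$, as it is in their proof when the sum of $T$ residual norms is bounded by $T\,\mathcal O_P(G_k)$. Inequality \eqref{eq:explicit} does not depend on these conventions.
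\end{remark}

\subsection{Sharpness of the policy optimization error}

No argument that uses only \eqref{eq:update} and the size of the residuals can improve the orders $T^{-1/2}$ and $T^{1/2}G_k$ in \eqref{eq:rate}. The following example shows this. It is not needed for Theorem~\ref{thm:main}.

\begin{proposition}
\label{prop:sharp}
Let $\eta_k=c_\eta/\sqrt T$ and $G\ge0$, and suppose that $\Delta=(T^{-1/2}+2T^{1/2}G)/c_\eta$ is at most $1$. There are a model with rewards in $[0,1]$, $\hP=P^*$ and $\Gamma=0$, and residuals with $\|e^{(t)}_k\|_\infty=G$, for which recursion \eqref{eq:update} gives
\[
\sup_\pi V^\pi_{M^*}-V^{\pi^{(T)}}_{M^*}=\frac{K\Delta}{1+\exp(1)} .
\]
\end{proposition}

\section{Conclusion and Discussion}
\label{sec:disc}

We proved the main theorem of \citet{polar} without comparing the values of consecutive iterates, and in doing so removed its quadratic error term. The model shift term is unchanged, so any bound on $V^{\pi^\dagger}_{P^*,\underline r}$ for a particular transition model can be inserted into \eqref{eq:explicit}.

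The argument has two limitations, both shared with the original theorem. It measures the residuals in the supremum norm, although least squares naturally controls a mean square. It also relies on a small stepsize through the term $\eta_k\tq_k^{\,2}/2$. For exact updates with a stepsize independent of $T$, monotonicity arguments give the faster rate $1/T$ \citep{agarwal,baruaa}, which \eqref{eq:explicit} does not recover.

\newpage
\appendix
\renewcommand{\thelemma}{S\arabic{lemma}}
\renewcommand{\theequation}{S\arabic{equation}}
\setcounter{equation}{0}

\begin{center}
{\LARGE\bf Supplementary Materials}
\end{center}

\section{Proofs}
\label{sup:proofs}

\subsection{Proof of Theorem \ref{thm:main}}

We use two lemmas. The first is the value difference identity of \citet{cai} and \citet{shani}, which combines the performance difference lemma \citep{kl} with the simulation lemma \citep{ks}.

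\begin{lemma}
\label{lem:tel}
For any models $M=(P,r)$ and $M'=(P',r')$ and any policies $\pi$ and $\pi'$,
\[
V^\pi_M-V^{\pi'}_{M'}=\E^\pi_P\sum_{k=1}^K
\Big\{\big(Q^{\pi'}_{k,M'}-V^{\pi'}_{k,M'}\big)+(r_k-r'_k)+(P_k-P'_k)V^{\pi'}_{k+1,M'}\Big\}.
\]
If $\pi=\pi'$, the first of the three terms has mean zero.
\end{lemma}

The second is the basic estimate for exponential weights \citep{cbl}. We keep both of its sides. The lower one is the reason that exponential weights has nonnegative regret \citep{gofer}.

\begin{lemma}
\label{lem:step}
Let $p$ be a positive probability vector on a finite set, and let $Q$ and $e$ be functions on that set with $|Q|\le q$ and $|e|\le\epsilon$. Let $\eta>0$, let $V=\sum_ap(a)Q(a)$, and let $p^+$ be the probability vector proportional to $p\exp(\eta Q+e)$. Then for every $a$,
\[
-\frac{2\epsilon}{\eta}\ \le\ Q(a)-V-\frac1\eta\log\frac{p^+(a)}{p(a)}\ \le\ \frac{2\epsilon}{\eta}+\frac{\eta q^2}{2}.
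\]
\end{lemma}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Fix the data and the run of the algorithm, so that all expectations are over a new trajectory. Suppose that $\mathcal E_1\cap\dots\cap\mathcal E_K$ holds, which has probability at least $1-K\delta$. Then
\begin{equation}
\label{eq:tv}
\big|(\hP_k-P^*_k)g\big|\le\|g\|_\infty\,\Gamma_k\quad\text{for every bounded }g.
\end{equation}
We may assume that every $\be_k$ is finite, since otherwise \eqref{eq:explicit} is trivial.

\medskip\noindent\emph{Terms $(a)$ and $(c)$.}
Apply Lemma~\ref{lem:tel} with $\pi'=\pi$ to the models $\tM$ and $M^*$, in both orders. For every policy $\pi$,
\begin{align*}
V^\pi_{\tM}-V^\pi_{M^*}
&=\E^\pi_{\hP}\sum_{k=1}^K\Big\{(\hP_k-P^*_k)\big(\br_k+V^\pi_{k+1,M^*}\big)-\tc_k\Gamma_k\Big\}\le0,\\
V^\pi_{M^*}-V^\pi_{\tM}
&=\E^\pi_{P^*}\sum_{k=1}^K\Big\{(P^*_k-\hP_k)\big(\br_k+V^\pi_{k+1,\tM}\big)+\tc_k\Gamma_k\Big\}
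\le\E^\pi_{P^*}\sum_{k=1}^Kb_k\Gamma_k .
\end{align*}
The inequalities follow from \eqref{eq:tv}, because
\[
\big\|\br_k+V^\pi_{k+1,M^*}\big\|_\infty\le\tc_k,\qquad
\big\|\br_k+V^\pi_{k+1,\tM}\big\|_\infty\le\tc_k+\sum_{j>k}\tc_j\|\Gamma_j\|_\infty=b_k-\tc_k .
\]
Hence $(c)\le0$ and $(a)\le V^{\pi^\dagger}_{P^*,\underline r}$.

\medskip\noindent\emph{Term $(b)$.}
Let $\overline V=T^{-1}\sum_{t<T}V^{\pi^{(t)}}_{\tM}$. Apply Lemma~\ref{lem:tel} with $M=M'=\tM$ and $\pi'=\pi^{(t)}$, and average over $t$. For every policy $\pi$,
\[
V^\pi_{\tM}-\overline V=\E^\pi_{\hP}\sum_{k=1}^K\frac1T\sum_{t=0}^{T-1}\big(Q^{(t)}_k-V^{(t)}_k\big).
\]
By \eqref{eq:update}, Lemma~\ref{lem:step} applies at every history with $q=\tq_k$ and $\epsilon=\|e^{(t)}_k\|_\infty$. It compares $Q^{(t)}_k-V^{(t)}_k$ with $\eta_k^{-1}\log(\pi^{(t+1)}_k/\pi^{(t)}_k)$, and in particular shows that the latter is bounded. Since $\pi^{(0)}$ is uniform, these logarithms sum over $t$ to $\log(|\A_k|\pi^{(T)}_k)$. Therefore
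\begin{equation}
\label{eq:key}
-\sum_{k=1}^K\frac{2\be_k}{\eta_k}\ \le\ V^\pi_{\tM}-\overline V-L(\pi)\ \le\
\sum_{k=1}^K\left(\frac{2\be_k}{\eta_k}+\frac{\eta_k\tq_k^{\,2}}{2}\right),
\end{equation}
where
\[
L(\pi)=\sum_{k=1}^K\frac1{\eta_kT}\,\E^\pi_{\hP}\log\Big(|\A_k|\,\pi^{(T)}_k(A_k\mid H_k)\Big).
\]
A probability is at most $1$, and the entropy of $\pi^{(T)}_k(\cdot\mid H_k)$ is at most $\log|\A_k|$. These two facts give, respectively,
\[
L(\pi^\dagger)\le\sum_{k=1}^K\frac{\log|\A_k|}{\eta_kT}
\qquad\text{and}\qquad
L(\pi^{(T)})\ge0 .
\]
Take the upper bound in \eqref{eq:key} at $\pi=\pi^\dagger$ and subtract the lower bound at $\pi=\pi^{(T)}$. The number $\overline V$ cancels, leaving
\[
(b)\le\sum_{k=1}^K\left(\frac{\log|\A_k|}{\eta_kT}+\frac{\eta_k\tq_k^{\,2}}{2}+\frac{4\be_k}{\eta_k}\right).
\]

Adding the three terms of \eqref{eq:split} proves \eqref{eq:explicit}. Substituting $\eta_k=c_\eta/\sqrt T$ and $\be_k=\mathcal O_P(G_k)$ gives \eqref{eq:rate}.
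\end{proof}

\subsection{Proof of Proposition \ref{prop:sharp}}

\begin{proof}
Take one state at each stage, $\A_k=\{0,1\}$, $\br_k=\Delta a_k$ and $e^{(t)}_k(h,a)=(1-2a)G$. Suppose that $\pi^{(t)}$ does not depend on the history, as is true for $t=0$. Then $Q^{(t)}_k(h,1)-Q^{(t)}_k(h,0)=\Delta$. So \eqref{eq:update} raises the log-odds of action $1$ by $\eta_k\Delta-2G=1/T$ at every history, and $\pi^{(t+1)}$ does not depend on the history either. After $T$ updates the log-odds equal $1$. At each of the $K$ stages, $\pi^{(T)}$ thus takes action $0$, and loses $\Delta$, with probability $1/(1+\exp(1))$.
\end{proof}

\section{Proofs of Auxiliary Lemmas}
\label{sup:lemmas}

\begin{proof}[Proof of Lemma \ref{lem:tel}]
Write $W_k=V^{\pi'}_{k,M'}$. By \eqref{eq:bellman}, the $k$-th summand equals $r_k+P_kW_{k+1}-W_k$. Under $\E^\pi_P$, the term $P_kW_{k+1}$ has the same mean as $W_{k+1}(H_{k+1})$. Since $W_{K+1}=0$, the expected sum telescopes to $V^\pi_M-\E W_1(H_1)=V^\pi_M-V^{\pi'}_{M'}$. The last assertion follows from the second equation in \eqref{eq:bellman} by conditioning on $H_k$.
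\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:step}]
Let $\psi(\lambda)=\log\sum_ap(a)\exp\{\lambda Q(a)\}$ and $Z=\sum_ap(a)\exp\{\eta Q(a)+e(a)\}$. Then
\[
\eta\big(Q(a)-V\big)-\log\frac{p^+(a)}{p(a)}
=\big[\psi(\eta)-\eta V\big]+\big[\log Z-\psi(\eta)\big]-e(a).
\]
The last two terms each lie in $[-\epsilon,\epsilon]$, because $|e|\le\epsilon$. For the first, $\psi(0)=0$ and $\psi'(0)=V$. Moreover, $\psi''(\lambda)$ is the variance of $Q$ under the distribution proportional to $p\exp(\lambda Q)$, so it lies in $[0,q^2]$. By Taylor's theorem, $\psi(\eta)-\eta V$ lies in $[0,\eta^2q^2/2]$. Dividing by $\eta$ gives the claim.
\end{proof}

\end{document}
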